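\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tpsi}{\widetilde{\psi}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp bounds for the compression of kernel matrices
by interpolets with few vanishing moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

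\begin{document}
\maketitle

\begin{abstract}
We determine how many nonzero coefficients a compressed kernel matrix
in interpolet coordinates needs in order to retain the $L^2$-convergence
rate of kernel interpolation. We treat $N=2^J+1$ equidistant points in
$[0,1]$, interpolets with $m$ vanishing moments, and a class of
reproducing kernels of $H^s$ which contains the Mat\'ern kernels.
Harbrecht and Rosi have shown that $\mathcal{O}(N)$ coefficients suffice
if $m>2s$. For $s<m\le 2s$, we prove that the minimal number has the
exact order $N^{(4s+1)/(2m+1)}$. The lower bound holds for all matrices
that are uniformly bounded in the energy norm, whatever their pattern
and their values. It is attained by an explicit rule which subsamples
the far field along expander graphs and rescales the remaining
coefficients. Under the same requirements, a rule that merely discards
coefficients needs at least the order $N^{2s/m}$, and at least
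$N^{2s/m}\log N$ if it is symmetric and also retains the doubled
convergence rate.
\end{abstract}

\section{Introduction}
Kernel interpolation leads to dense and ill-conditioned linear systems,
see \cite{Wendland}. Such systems become numerically sparse in a
multiscale basis with vanishing moments. This idea goes back to
\cite{BCR}. It was developed into a method of linear complexity for
boundary integral equations in \cite{DHS,Schneider} and carried over to
scattered data by means of samplets in \cite{HM}.

Harbrecht and Rosi \cite{HR} have recently applied it to kernel
interpolation in $N$ equidistant points of the unit interval, using
interpolets with $m$ vanishing moments. If the kernel reproduces $H^s$,
the interpolant converges in $L^2$ at the rate $N^{-s}$, and at the
doubled rate $N^{-2s}$ for functions in the range of the associated
integral operator. They show that both rates survive when all but
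$\mathcal{O}(N)$ matrix coefficients are discarded, provided that
$m>2s$. In their notation, $m=\widetilde d$ and $s=-q$. Conditions of
this type are customary in wavelet compression, compare \cite{DHS,HvR}.
They enter as sufficient conditions for a particular truncation rule,
and we are not aware of lower bounds that apply to all sparse matrices.

In this article, we determine what can be achieved if $s<m\le 2s$. We
admit every invertible matrix which is uniformly bounded in the energy
norm and retains the rate $N^{-s}$. Its coefficients need not be related
to those of the kernel matrix. For the Mat\'ern kernels, and more
generally under Assumption~\ref{ass:kernel}, we show that the minimal
number of nonzero coefficients has the exact order
\begin{equation}\label{eq:omega}
  N^{\omega},\qquad \omega:=\frac{4s+1}{2m+1}.
\end{equation}
The matrices which attain this bound are explicit, symmetric, and
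spectrally equivalent to the kernel matrix, and they retain the doubled
rate as well. For these kernels, the condition $m>2s$ for linear
compression can thus be relaxed to $m\ge 2s$, and no further. We also
find the sharp dependence on the size of the compression error.

The optimum is out of reach for truncation. Under the same requirements,
every rule that only sets coefficients to zero has to keep at least of
the order of $N^{2s/m}$ of them, and $2s/m>\omega$ if $m<2s$. A
symmetric truncation which retains the doubled rate needs a further
factor $\log N$, and is therefore suboptimal also in the limit case
$m=2s$. This case includes the Mat\'ern-$3/2$ kernel with $m=4$ and the
Mat\'ern-$5/2$ kernel with $m=6$. Both pairs are reported to be well
preconditioned in \cite[Section 9.1]{HR}, but lie outside the
compression theory developed there. For Mat\'ern kernels of half-integer
smoothness, there are also exact solvers of linear complexity which
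exploit their algebraic structure \cite{CDT}. We make no use of this
structure.

Our construction adds a third option to keeping or discarding a block
of the matrix: we keep its coefficients along the edges of an expander
graph and multiply them by the inverse edge density. Sampling and
rescaling of entries is due to \cite{AM}, and expanders have been used
for this purpose in \cite{BDMRSW,HSS}. Lower bounds for specially
constructed matrices are found in \cite{BKKS}. What is new here is the
level dependent use of this technique and a matching lower bound for the
given kernel matrix. The latter has to cope with the fact that
interpolets are not stable in $L^2$, so that a discarded coefficient
might be compensated on other levels. We control this by local test
functions in the spirit of Roth's method \cite{Roth}.

The article is organized as follows. Section~\ref{sec:rkhs} specifies
the kernels and Section~\ref{sec:interpolets} the interpolets. In
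Section~\ref{sec:perturbed}, we show which bounds on the compression
error are sufficient and which are necessary for convergence.
Section~\ref{sec:estimates} provides estimates for subsampled blocks,
which lead to the compression rule in Section~\ref{sec:compression}.
The lower bound is proved in Section~\ref{sec:lower}, where the main
result is stated as Corollary~\ref{cor:main}. Truncation is studied in
Section~\ref{sec:truncation}, and Section~\ref{sec:conclusion} contains
concluding remarks.

\section{Reproducing kernels}\label{sec:rkhs}
Throughout, $\Omega=[0,1]$, the integer $m\ge2$ is even, and
$s<m\le 2s$. The constants hidden in $\lesssim$, $\gtrsim$, and $\sim$
never depend on levels, grid points, or the accuracy parameters
$\epsilon$ and $\tau$. By $\nnz(\bA)$ we denote the number of nonzero
coefficients of a matrix $\bA$.

\begin{assumption}\label{ass:kernel}
The function $\kappa\colon\Omega\times\Omega\to\mathbb{R}$ is the
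reproducing kernel of a Hilbert space $\cH$, is smooth for $x\ne y$, and
has the following properties.
\begin{itemize}
\item[(K1)] There holds $\cH=H^s(\Omega)$ with equivalent norms.
\item[(K2)] If $m<2s$, then
$|\partial_x^\alpha\partial_y^\beta\kappa(x,y)|\lesssim
|x-y|^{2s-1-\alpha-\beta}$ for $\alpha,\beta\in\{m,m+1\}$ and $x\neq y$.
If $m=2s$, then $\partial_x^\alpha\partial_y^\beta\kappa$ is bounded on
$\{x\ne y\}$ for all $\alpha,\beta\le m+1$.
\item[(K3)] The function $G:=\partial_x^m\partial_y^m\kappa$ does not
vanish identically on $\{x\ne y\}$.
\end{itemize}
\end{assumption}

We set $\theta:=2s-m$ if $m<2s$ and $\theta:=1$ if $m=2s$. In both
cases, $\theta>0$ and
\begin{equation}\label{eq:G}
  |\partial_x^\alpha\partial_y^\beta G(x,y)|\lesssim
  |x-y|^{\theta-m-1-\alpha-\beta},\qquad \alpha,\beta\in\{0,1\}.
\end{equation}

\begin{remark}
The Mat\'ern kernel $\kappa(x,y)=\Phi(|x-y|)$, where $\Phi(r)$ is a
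positive multiple of $(\lambda r)^\nu K_\nu(\lambda r)$ with
$\lambda>0$, satisfies Assumption~\ref{ass:kernel} with
$s=\nu+\frac12$. For (K1), see \cite[Chapter 10]{Wendland}. The series
of the Bessel function gives $\Phi(r)=F_1(r^2)+r^{2\nu}F_2(r^2)$ with
entire functions $F_1,F_2$, where the second term carries a factor
$\log r$ if $\nu\in\mathbb{N}$. Hence,
$|\Phi^{(n)}(r)|\lesssim r^{2\nu-n}$ on $(0,1]$ for each $n>2\nu$, which
is (K2) for $m<2s$. If $m=2s$, then $\nu$ is a half-integer and $\Phi$
is a polynomial times an exponential. Finally, (K3) holds because $\Phi$
is analytic on $(0,\infty)$ and not a polynomial.
\end{remark}

Let $X_j:=2^{-j}\{0,1,\dots,2^j\}$. For the finest level $J$, we put
$h:=2^{-J}$, $N:=2^J+1$, and
$V_J:=\operatorname{span}\{\delta_x:x\in X_J\}$. For functions $g$ and
measures $u=\sum_x u_x\delta_x\in V_J$, we use the mutually dual norms
\[
  \|g\|_h^2:=h\sum_{x\in X_J}|g(x)|^2,\qquad
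  \|u\|_*^2:=h^{-1}\sum_{x\in X_J}|u_x|^2 .
\]
We identify functions in $L^2=L^2(\Omega)$ with measures and write
$\langle u,g\rangle:=\int g\dd u$. The function
$\cK u:=\int\kappa(\cdot,y)\dd u(y)$ satisfies
$(\cK u,g)_\cH=\langle u,g\rangle$. The energy form and the energy norm
are
\[
  k(u,v):=\langle v,\cK u\rangle,\qquad
  \|u\|_\kappa:=\|\cK u\|_\cH
  =\sup_{\|g\|_\cH=1}\langle u,g\rangle .
\]

By the Bramble--Hilbert lemma, see \cite{DS} for fractional orders,
there is for each interval $T\subset\Omega$ and $g\in H^s(T)$ a
polynomial $q$ of degree less than $\lceil s\rceil$ with
\begin{equation}\label{eq:BH}
  \|g-q\|_{L^\infty(T)}\lesssim |T|^{s-\frac12}|g|_{H^s(T)} .
\end{equation}
Applying this on intervals with $\lceil s\rceil+1$ grid points, where
the discrete and the continuous $L^2$-norm of $q$ are equivalent, gives
the sampling inequalities
\begin{equation}\label{eq:sampling}
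  \|g\|_h\lesssim\|g\|_{L^2}+h^s\|g\|_\cH,\qquad
  \|g\|_{L^2}\lesssim\|g\|_h+h^s\|g\|_\cH .
\end{equation}
We also need the well-known inverse estimate
\begin{equation}\label{eq:inverse}
  h^s\|u\|_*\lesssim\|u\|_\kappa,\qquad u\in V_J .
\end{equation}
To see it, let $\chi$ be smooth with support in $(-\frac12,\frac12)$ and
$\chi(0)=1$. Then $g=\sum_x u_x\chi((\cdot-x)/h)$ satisfies
$\langle u,g\rangle=h\|u\|_*^2$ and
$\|g\|_\cH\lesssim h^{1-s}\|u\|_*$.

\section{Interpolets}\label{sec:interpolets}
We use the Dubuc--Deslauriers interpolets on the interval and index them
by grid points. Fix $j_0$ with $2^{j_0}\ge m$, let $J>j_0$, and set
$\nabla_{j_0}:=X_{j_0}$ and $\nabla_j:=X_j\setminus X_{j-1}$ for
$j>j_0$. For $x\in\nabla_{j_0}$, let $\psi_x:=2^{-j_0/2}\delta_x$. For
$x\in\nabla_j$ with $j>j_0$, let
\[
  \langle\psi_x,g\rangle:=2^{-j/2}\big(g(x)-q(x)\big),
\]
where $q$ is the polynomial of degree less than $m$ that interpolates
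$g$ in the $m$ points of $X_{j-1}$ closest to $x$. The measure $\psi_x$
has total variation $\mathcal{O}(2^{-j/2})$, and the convex hull
$\Omega_x$ of its support lies within distance $2m\,2^{-j}$ of $x$. The
formula for the interpolation error and the integral representation of
divided differences yield
\begin{equation}\label{eq:peano}
  \langle\psi_x,g\rangle=\gamma_x\,2^{-(m+\frac12)j}
  \int_{\Omega_x}g^{(m)}\dd\mu_x,\qquad g\in C^m(\Omega_x),\quad j>j_0,
\end{equation}
with a probability measure $\mu_x$ and $|\gamma_x|\sim1$.

Starting from the Kronecker data at $x\in X_j$ and filling in all finer
grids by the above interpolation rule, one obtains a continuous function
$\varphi_{j,x}$. We use the following facts from \cite{DD,Donoho}. The
functions $\varphi_{j,x}$ are uniformly bounded and supported within
distance $\mathcal{O}(2^{-j})$ of $x$. The spaces
$\widetilde V_j:=\operatorname{span}\{\varphi_{j,x}:x\in X_j\}$ are
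nested and contain the polynomials of degree less than $m$. Outside an
$\mathcal{O}(2^{-j})$-neighborhood of $\partial\Omega$, one has
$\varphi_{j,x}=\varphi(2^j(\cdot-x))$, where $\varphi$ is the compactly
supported function generated by the same rule on $\mathbb{Z}$.

By construction, the functions $\tpsi_x:=2^{j/2}\varphi_{j,x}$,
$x\in\nabla_j$, satisfy $\langle\psi_x,\tpsi_y\rangle=\delta_{x,y}$.
Thus, $u=\sum_{x\in X_J}\langle u,\tpsi_x\rangle\psi_x$ for all
$u\in V_J$. The interpolation projector onto $\widetilde V_J$ and its
adjoint are
\[
  \Pi_Jg:=\sum_{x\in X_J}g(x)\varphi_{J,x},\qquad
  P_Jg:=\sum_{x\in X_J}(g,\varphi_{J,x})_{L^2}\,\delta_x .
\]

\begin{lemma}
For $u\in V_J$, $j_0\le j\le J$, $g\in L^2$, and
$w=\sum_{x\in\nabla_J}c_x\psi_x$, there holds
\begin{gather}
  \sum_{x\in\nabla_j}|\langle u,\tpsi_x\rangle|^2\lesssim\|u\|_*^2,
  \label{eq:level}\\
  \|P_Jg\|_*\lesssim\|g\|_{L^2},\qquad
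  \|g-P_Jg\|_\kappa\lesssim h^s\|g\|_{L^2},\label{eq:PJ}\\
  \|w\|_*\lesssim\|\mathbf{c}\|_2,\qquad
  \|w\|_\kappa\lesssim h^s\|\mathbf{c}\|_2.\label{eq:finest}
\end{gather}
\end{lemma}

\begin{proof}
The three estimates involving $\|\cdot\|_*$ follow from the
Cauchy--Schwarz inequality and the finite overlap of the supports on a
fixed level. For \eqref{eq:level}, note that $|\tpsi_x|\lesssim2^{j/2}$
and that $\supp\tpsi_x$ contains $\mathcal{O}(2^{J-j})$ points of $X_J$.
Since $\lceil s\rceil\le m$, locality and \eqref{eq:BH} imply
\[
  \|f-\Pi_Jf\|_{L^2}^2+\sum_{x\in\nabla_J}|\langle\psi_x,f\rangle|^2
  \lesssim h^{2s}\|f\|_\cH^2,\qquad f\in\cH .
\]
The other two estimates follow by duality.
\end{proof}

\section{Perturbed kernel matrices and convergence}\label{sec:perturbed}
The kernel matrix in interpolet coordinates is
$\bK=[K_{x,y}]=[k(\psi_y,\psi_x)]_{x,y\in X_J}$. Given any matrix $\bA$
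of the same size, we define bilinear forms on $V_J$ by
\[
  a(\psi_y,\psi_x):=A_{x,y},\qquad e:=a-k .
\]
If $\bA$ is invertible and $f\in\cH$, then there is a unique
$u_{\bA}\in V_J$ such that
\[
  a(u_{\bA},v)=\langle v,f\rangle\quad\text{for all }v\in V_J .
\]
As in \cite{HR}, the approximation of $f$ is $f_{\bA}:=\cK u_{\bA}$. For
$\bA=\bK$, this is the kernel interpolant.

\begin{definition}\label{def:admissible}
A sequence of invertible matrices $\bA=\bA_J$ is \emph{admissible} if,
uniformly in $J$,
\begin{alignat}{2}
  |a(u,v)|&\lesssim\|u\|_\kappa\|v\|_\kappa
  &\qquad&\text{for all }u,v\in V_J,\label{eq:A1}\\
  \|f-f_{\bA}\|_{L^2}&\lesssim h^s\|f\|_\cH
  &&\text{for all }f\in\cH.\label{eq:A2}
\end{alignat}
It is \emph{fully admissible} if, in addition, the matrices are
symmetric and
\begin{equation}\label{eq:A3}
  \|f-f_{\bA}\|_{L^2}\lesssim h^{2s}\|g\|_{L^2}
  \qquad\text{for all }f=\cK g,\ g\in L^2.
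\end{equation}
A symmetric matrix $\bA$ is \emph{$\epsilon$-consistent} if
$|e(u,v)|\le\epsilon h^{2s}\|u\|_*\|v\|_*$ for all $u,v\in V_J$.
\end{definition}

The estimates \eqref{eq:A2} and \eqref{eq:A3} are the standard and the
doubled rate of kernel interpolation \cite{Schaback}. They correspond to
\cite[Theorems 7.1 and 7.2]{HR}. Condition \eqref{eq:A1} means that
$\bK^{-1/2}\bA\bK^{-1/2}$ is bounded, and is weaker than spectral
equivalence. In statements about admissible sequences, constants may
depend on those in Definition~\ref{def:admissible}.

The first lemma is a variant of Strang's lemma.

\begin{lemma}\label{lem:sufficient}
There is $\epsilon_0\in(0,1]$ such that every sequence of
$\epsilon_0$-consistent matrices is fully admissible and satisfies
$\frac12\bK\le\bA\le\frac32\bK$.
\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, we have
$|e(u,v)|\lesssim\epsilon_0\|u\|_\kappa\|v\|_\kappa$. For small
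$\epsilon_0$, this gives the spectral equivalence and \eqref{eq:A1}. Let
$w\in V_J$ and $R:=\|f-\cK w\|_\cH+h^s\|w\|_*$. Then
\[
  a(u_{\bA}-w,v)=\langle v,f-\cK w\rangle-e(w,v)\lesssim R\|v\|_\kappa,
\]
so that $\|u_{\bA}-w\|_\kappa\lesssim R$. Therefore,
$\|f-f_{\bA}\|_\cH\lesssim R$ and, by \eqref{eq:inverse},
$h^s\|u_{\bA}\|_*\lesssim R$. The identity
$\langle v,f-f_{\bA}\rangle=e(u_{\bA},v)$ shows
$\|f-f_{\bA}\|_h\le h^{2s}\|u_{\bA}\|_*\lesssim h^sR$. From
\eqref{eq:sampling}, we conclude $\|f-f_{\bA}\|_{L^2}\lesssim h^sR$. The
choice $w=0$ yields \eqref{eq:A2}. The choice $w=P_Jg$ yields
\eqref{eq:A3} in view of \eqref{eq:PJ}.
\end{proof}

For the lower bounds, we need the opposite direction.

\begin{lemma}\label{lem:necessary}
For an admissible sequence and all $v\in V_J$, there holds
\begin{equation}\label{eq:nec1}
  \Big|e\Big(\sum_{x\in\nabla_J}c_x\psi_x,v\Big)\Big|
  \lesssim h^{2s}\|\mathbf{c}\|_2\|v\|_* .
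\end{equation}
For a fully admissible sequence, there holds in addition
\begin{equation}\label{eq:nec2}
  |e(P_Jg,v)|\lesssim h^{2s}\|g\|_{L^2}\|v\|_*,\qquad g\in L^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $u\in V_J$, let $r\in\cK V_J$ be defined by
$\langle v,r\rangle=e(u,v)$ for all $v\in V_J$. Then
\begin{equation}\label{eq:r}
  \|r\|_\cH=\sup_{v\in V_J}\frac{e(u,v)}{\|v\|_\kappa},\qquad
  \|r\|_h=\sup_{v\in V_J}\frac{e(u,v)}{\|v\|_*}.
\end{equation}
The function $f:=\cK u+r$ satisfies $\langle v,f\rangle=a(u,v)$. Hence,
$u_{\bA}=u$ and $f-f_{\bA}=r$. By \eqref{eq:A1}, we have
$\|r\|_\cH+\|f\|_\cH\lesssim\|u\|_\kappa$, and \eqref{eq:A2} gives
$\|r\|_{L^2}\lesssim h^s\|u\|_\kappa$. With \eqref{eq:sampling} and
\eqref{eq:r}, we arrive at
\begin{equation}\label{eq:nec0}
  |e(u,v)|\lesssim h^s\|u\|_\kappa\|v\|_*,\qquad u,v\in V_J .
\end{equation}
This implies \eqref{eq:nec1} by \eqref{eq:finest}.

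Now let the sequence be fully admissible and $u=P_Jg$. Since $e$ is
symmetric, \eqref{eq:nec0} and \eqref{eq:r} yield
$\|r\|_\cH\lesssim h^s\|u\|_*\lesssim h^s\|g\|_{L^2}$. We split
\[
  f=\cK g+\big(r-\cK(g-P_Jg)\big).
\]
By \eqref{eq:PJ}, the second term has $\cH$-norm
$\mathcal{O}(h^s\|g\|_{L^2})$. As $f\mapsto f-f_{\bA}$ is linear, we may
apply \eqref{eq:A3} to the first term and \eqref{eq:A2} to the second.
This gives $\|r\|_{L^2}\lesssim h^{2s}\|g\|_{L^2}$, and \eqref{eq:nec2}
follows from \eqref{eq:sampling} and \eqref{eq:r}.
\end{proof}

\section{Estimates for subsampled blocks}\label{sec:estimates}
We partition each level block $\nabla_j\times\nabla_{j'}$, $j\ge j'$, in
the manner of hierarchical matrices \cite{Hackbusch}. Two closed dyadic
intervals $Q,Q'\subset\Omega$ of length $2^{-i}$ form a \emph{separated
pair of scale $i$} if they are disjoint while their parents intersect.
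Each $Q$ has at most three such partners. For
\[
  2\le i\le j'-j_0-3,
\]
each separated pair of scale $i$ defines a \emph{far-field block}
\[
  \bB=[K_{x,y}]_{x\in\nabla_j\cap Q,\;y\in\nabla_{j'}\cap Q'}
  \in\mathbb{R}^{2^p\times2^{p'}},\qquad p:=j-1-i,\quad p':=j'-1-i,
\]
whose rows and columns are ordered from left to right. These blocks are
disjoint. The remaining pairs $(x,y)\in\nabla_j\times\nabla_{j'}$ form
the \emph{near field} and satisfy $|x-y|\lesssim2^{-j'}$. The near field
thus has $\mathcal{O}(1)$ positions per row and $\mathcal{O}(2^{j-j'})$
positions per column.

We write $\circ$ for the entrywise product and $\mathbf{1}$ for the
matrix of ones.

\begin{lemma}\label{lem:schur}
For each far-field block $\bB$ and each matrix $\mathbf{Z}$ of the same
size,
\[
  \|\bB\circ\mathbf{Z}\|_2\lesssim
  2^{-(m+\frac12)(p+p')-(m+\theta)i}\,\|\mathbf{Z}\|_2 .
\]
\end{lemma}

\begin{proof}
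Let $T$ and $T'$ be the closed $2^{-i-2}$-neighborhoods of $Q$ and $Q'$
in $\Omega$. Since $2m\,2^{-j'}\le2^{-i-2}$, they contain the sets
$\Omega_x$ and $\Omega_y$ of the block, and $\dist(T,T')\ge2^{-i-1}$.
The fundamental theorem of calculus, applied in both variables from the
lower left corner of $T\times T'$, gives
\[
  G(\xi,\xi')=\int_{T\times T'}1_{\{t\le\xi\}}\,1_{\{t'\le\xi'\}}
  \dd\rho(t,t'),\qquad(\xi,\xi')\in T\times T'.
\]
Here, the signed measure $\rho$ consists of the point mass $G$ at the
corner, the densities $\partial_xG$ and $\partial_yG$ on the two
adjacent edges, and the density $\partial_x\partial_yG$ in the interior.
By \eqref{eq:G}, its total variation is
$\mathcal{O}(2^{(m+1-\theta)i})$. Using \eqref{eq:peano} in both
variables, we obtain
\[
  \bB\circ\mathbf{Z}=2^{-(m+\frac12)(j+j')}\int_{T\times T'}
  \mathbf{D}_t\,\mathbf{Z}\,\mathbf{D}'_{t'}\dd\rho(t,t'),
\]
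where $\mathbf{D}_t$ and $\mathbf{D}'_{t'}$ are diagonal with the
bounded entries $\gamma_x\mu_x([t,1])$ and $\gamma_y\mu_y([t',1])$. The
claim follows from $j+j'=p+p'+2i+2$.
\end{proof}

The next lemma is a variant of the classical point--line incidence
graphs over finite fields.

\begin{lemma}\label{lem:mask}
For integers $p\ge p'\ge1$ and $0\le b\le p'/2$, there is an explicit
matrix $\bW_b\in\{0,2^b\}^{2^p\times2^{p'}}$ with
\[
  \nnz(\bW_b)=2^{p+p'-b},\qquad
  \|\bW_b-\mathbf{1}\|_2\le2^{(p+b)/2}.
\]
It is symmetric if $p=p'$, and $\bW_0=\mathbf{1}$.
\end{lemma}

\begin{proof}
Let first $p=p'$, and let $\mathbb{F}$ be the field with $2^{p'-b}$
elements. Since $b\le p'-b$, there is an $\mathbb{F}_2$-linear
surjection $\pi\colon\mathbb{F}\to\mathbb{F}_2^b$. We index rows and
columns by $\mathbb{F}\times\mathbb{F}_2^b$. The entry at
$\big((\xi,\zeta),(\xi',\zeta')\big)$ is $2^b$ if
$\pi(\xi\xi')=\zeta+\zeta'$ and zero otherwise. This matrix is symmetric
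and has $2^{p'-b}$ nonzero entries per row. Expansion into characters
gives
\[
  \bW_b=\sum_{c\in\mathbb{F}_2^b}\mathbf{H}_c\otimes
  \mathbf{v}_c\mathbf{v}_c^T,\qquad
  \mathbf{H}_c=\big[(-1)^{c\cdot\pi(\xi\xi')}\big]_{\xi,\xi'},\quad
  \mathbf{v}_c=\big[(-1)^{c\cdot\zeta}\big]_\zeta .
\]
The term $c=0$ equals $\mathbf{1}$. For $c\ne0$, the functional
$c\cdot\pi$ is nonzero, so that the rows of $\mathbf{H}_c$ are
orthogonal and $\|\mathbf{H}_c\|_2=2^{(p'-b)/2}$. The vectors
$\mathbf{v}_c$ are mutually orthogonal with
$\|\mathbf{v}_c\|_2^2=2^b$. Hence,
$\|\bW_b-\mathbf{1}\|_2\le2^{(p'+b)/2}$. For $p>p'$, we stack $2^{p-p'}$
copies of this matrix, which multiplies the norm by $2^{(p-p')/2}$.
\end{proof}

Choosing $\mathbf{Z}=\mathbf{1}$ and $\mathbf{Z}=\mathbf{1}-\bW_b$ in
Lemma~\ref{lem:schur}, we obtain the errors caused by discarding and by
subsampling a far-field block:
\begin{align}
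  \|\bB\|_2&\lesssim2^{-mp-(m+\theta)i}\,2^{-mp'},\label{eq:drop}\\
  \|\bB-\bB\circ\bW_b\|_2&\lesssim
  2^{-mp-(m+\theta)i}\,2^{-(m+\frac12)p'+\frac b2}.\label{eq:thin}
\end{align}

\section{Compression by subsampling}\label{sec:compression}
Fix an accuracy parameter $\tau\ge0$. We define the compressed matrix
$\bK^\tau$ on the level blocks $j\ge j'$, and on the others by
transposition. With
\[
  \Lambda_{i,j}:=(2s-m)J+\Big(m+\frac14\Big)(J-j)-\frac{\theta i}{2}+\tau,
  \qquad \Delta:=\Big(m+\frac12\Big)p'-\Lambda_{i,j},
\]
each far-field block is replaced in accordance with
\begin{equation}\label{eq:farrule}
  \bB\ \longmapsto\
  \begin{cases}
    \bB,&\text{if }\Delta\le0,\\
    \bB\circ\bW_{\lfloor\Delta\rfloor},&\text{if }0<\Delta\le p'/2,\\
    \mathbf{0},&\text{if }\Delta>p'/2.
  \end{cases}
\end{equation}
If $m<2s$, the near field is kept. If $m=2s$, we apply a second
compression as in \cite{DHS,HR,Schneider}: a near-field coefficient at
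$(x,y)\in\nabla_j\times\nabla_{j'}$ is discarded if
\begin{equation}\label{eq:nearrule}
  j>j'>(m+1)(J-j)+\tau\qquad\text{and}\qquad
  \Omega_x\cap\supp\psi_y=\varnothing .
\end{equation}
The matrix $\bK^\tau$ is symmetric because the square masks are. Each of
its nonzero coefficients requires at most $(m+1)^2$ kernel evaluations.

\begin{theorem}\label{th:upper}
Assume (K1) and (K2), let $s<m\le2s$, and let $\omega$ be given by
\eqref{eq:omega}. Then $\bK^\tau$ is $\epsilon$-consistent with
$\epsilon\lesssim2^{-\tau}$, and
\[
  \nnz(\bK^\tau)\lesssim2^{2\tau/(2m+1)}N^{\omega}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:level}, consistency follows once the spectral norms of all
level blocks of $\bK-\bK^\tau$ sum to $\mathcal{O}(2^{-\tau}h^{2s})$. By
symmetry, we only consider $j\ge j'$.

\emph{Error in the far field.} Each interval has at most three partners.
For fixed $i,j,j'$, the errors of all far-field blocks together thus
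form a matrix whose norm is at most three times the largest error of a
single block. Inserting $p=j-1-i$ shows that
\[
  2^{-mp-(m+\theta)i}=2^{m}\,2^{\Lambda_{i,j}}\epsilon_{i,j},
  \qquad\text{where}\quad
  \epsilon_{i,j}:=2^{-\tau}h^{2s}\,2^{-(J-j)/4-\theta i/2}.
\]
By \eqref{eq:thin}, the error in the second case of \eqref{eq:farrule}
is $\mathcal{O}(\epsilon_{i,j}2^{-\Delta/2})$. By \eqref{eq:drop}, the
error in the third case is
$\mathcal{O}(\epsilon_{i,j}2^{-(\Delta-p'/2)})$. The quantities $\Delta$
and $\Delta-p'/2$ are positive in the respective cases and grow by at
least $m$ when $j'$ grows by one. The sum over $j'$ is therefore
$\mathcal{O}(\epsilon_{i,j})$, and
$\sum_{i,j}\epsilon_{i,j}\lesssim2^{-\tau}h^{2s}$.

\emph{Complexity of the far field.} For fixed $i,j,j'$, there are at
most $3\cdot2^i$ blocks. By Lemma~\ref{lem:mask}, they retain
$\mathcal{O}(2^{j+p'-\max\{0,\Delta\}})$ coefficients. Put
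$p^*:=\Lambda_{i,j}/(m+\frac12)$. The exponent $p'-\max\{0,\Delta\}$
equals $p'$ for $p'\le p^*$ and $p^*-(m-\frac12)(p'-p^*)$ for $p'>p^*$.
Hence, the sum over $j'$ is $\mathcal{O}(2^{j+p^*})$. Since
\[
  j+p^*=\omega J+\frac{2\tau}{2m+1}-\frac{J-j}{4m+2}
  -\frac{\theta i}{2m+1},
\]
summation over $i$ and $j$ gives the asserted bound.

\emph{Near field.} There are $\mathcal{O}(2^j)$ near-field positions in
$\nabla_j\times\nabla_{j'}$, and thus $\mathcal{O}(N\log N)$ in total.
This settles the case $m<2s$, in which $\omega>1$.

Let $m=2s$. For each $y\in\nabla_{j'}$, only $\mathcal{O}(1)$ points
$x\in\nabla_j$ violate the second condition in \eqref{eq:nearrule}. The
number of retained coefficients is hence bounded by a multiple of
\[
  \sum_{j\le J}\Big(2^j\big(1+(m+1)(J-j)+\tau\big)
  +\sum_{j'\le j}2^{j'}\Big)\lesssim(1+\tau)N .
\]
If $(x,y)$ satisfies \eqref{eq:nearrule}, then $\kappa(\cdot,t)$ is
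smooth on $\Omega_x$ for every $t\in\supp\psi_y$. From \eqref{eq:peano}
and (K2), we get $|K_{x,y}|\lesssim2^{-j'/2}2^{-(m+\frac12)j}$. By the
Schur test, the discarded part of the level block has norm
\[
  \mathcal{O}\big(2^{(j-j')/2}\,2^{-j'/2}\,2^{-(m+\frac12)j}\big)
  =\mathcal{O}\big(h^{2s}\,2^{m(J-j)-j'}\big).
\]
The sum over $j'>(m+1)(J-j)+\tau$ is
$\mathcal{O}(2^{-\tau}h^{2s}2^{-(J-j)})$. Summing over $j$ completes the
proof.
\end{proof}

\section{Lower bound}\label{sec:lower}
We first construct test measures which detect the kernel, while each
matrix coefficient affects only a bounded number of them on any given
level.

\begin{lemma}\label{lem:test}
Assume (K3). There are disjoint closed intervals $U,U'\subset(0,1)$, a
sign $\sigma$, and an integer $l_0>j_0$, all independent of $J$, such
that the following holds for $J\ge2l_0$. For each level
$l\in\{l_0,\dots,J-l_0\}\cup\{J-1\}$, there are sets $Z_l\subset U$ and
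$Z_l'\subset U'$ of cardinality $\sim2^l$ and measures
$\eta_{l,z}\in V_J$, $z\in Z_l\cup Z_l'$, with these properties.
\begin{itemize}
\item[(a)] The measure $\sum_zc_z\eta_{l,z}$ equals $P_Jg$ with
$\|g\|_{L^2}\lesssim\|\mathbf{c}\|_2$ if $l\le J-l_0$, and
$\sum_{x\in\nabla_J}c_x'\psi_x$ with
$\|\mathbf{c}'\|_2\lesssim\|\mathbf{c}\|_2$ if $l=J-1$. In particular,
$\|\sum_zc_z\eta_{l,z}\|_*\lesssim\|\mathbf{c}\|_2$.
\item[(b)] Let $x\in\nabla_j$, $j\le J$. Then
$\langle\eta_{l,z},\tpsi_x\rangle$ vanishes if $j\le l$. If $j>l$, it is
$\mathcal{O}(2^{-(j-l)/2})$ and nonzero for only $\mathcal{O}(1)$
indices $z$. If it is nonzero, then $\Omega_x\subset U$ for $z\in Z_l$
and $\Omega_x\subset U'$ for $z\in Z_l'$.
\item[(c)] For any two such levels $l,l'$ and all $z\in Z_l$,
$z'\in Z_{l'}'$,
\[
  \sigma\,k(\eta_{l,z},\eta_{l',z'})\gtrsim2^{-(m+\frac12)(l+l')}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
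Let $S\subset C([-m,m])$ be the finite-dimensional space spanned by the
restrictions of the integer translates of $\varphi$. Every function in
$S$ agrees at $\frac12$ with its interpolation polynomial in the nodes
$1-\frac m2,\dots,\frac m2$, whereas $t^m$ does not. Thus,
$t^m\notin S$. Let $\eta$ be the component of $t^m$ orthogonal to $S$ in
$L^2([-m,m])$, extended by zero and scaled such that
$\int\eta(t)t^m\dd t=m!$. It is a bounded function.

For $l\le J-2$ and $z\in X_l$ at distance at least $C2^{-l}$ from
$\partial\Omega$, with $C$ large enough, we set
\[
  g_{l,z}:=2^{l/2}\eta\big(2^l(\cdot-z)\big),\qquad
  \eta_{l,z}:=P_Jg_{l,z}.
\]
On $\widetilde V_J$, the measure $\eta_{l,z}$ acts like $g_{l,z}$. It
therefore annihilates $\widetilde V_l$, and in particular the
polynomials of degree less than $m$. It is supported within distance
$\mathcal{O}(2^{-l})$ of $z$ and has total variation
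$\mathcal{O}(2^{-l/2})$. Taylor's formula with integral remainder yields
\begin{equation}\label{eq:peano2}
  \langle\eta_{l,z},g\rangle=2^{-(m+\frac12)l}\int g^{(m)}\dd\mu_{l,z},
\end{equation}
where the signed measure $\mu_{l,z}$ is supported within distance
$\mathcal{O}(2^{-l})$ of $z$ and has total variation at most some
constant $C_1\ge1$. To find its mass, we insert $q(t)=(t-z)^m/m!$. Since
$\|q-\Pi_Jq\|_{L^\infty}\lesssim h^m$, we get
\begin{equation}\label{eq:mass}
  \mu_{l,z}(\Omega)=2^{(m+\frac12)l}(g_{l,z},\Pi_Jq)_{L^2}
  =1+\mathcal{O}(2^{-m(J-l)}).
\end{equation}
For $l=J-1$ and $z\in\nabla_J$, we set instead
$\eta_{l,z}:=2^{m+\frac12}\gamma_z^{-1}\psi_z$. By \eqref{eq:peano},
formula \eqref{eq:peano2} then holds with a probability measure.

By (K3) and continuity, there are $G_0\ne0$ and disjoint closed
intervals $U,U'\subset(0,1)$ of positive length with
$|G-G_0|\le|G_0|/(8C_1^2)$ on $U\times U'$. Let $I,I'$ be their middle
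thirds. We put $Z_l:=I\cap2m\,2^{-l}\mathbb{Z}$ for $l\le J-l_0$ and
$Z_{J-1}:=I\cap\nabla_J$, and define $Z_l'$ likewise with $I'$. We
choose $l_0$ so large that these sets have cardinality $\sim2^l$, that
all $\mathcal{O}(2^{-l})$-neighborhoods of $I,I'$ in this proof lie in
$U,U'$, and that the masses \eqref{eq:mass} are at least $\frac12$.

For $l=J-1$, properties (a) and (b) follow from \eqref{eq:finest} and
biorthogonality. For $l\le J-l_0$, the functions $g_{l,z}$ have
essentially disjoint supports, which gives (a) by \eqref{eq:PJ}.
Moreover, $\langle\eta_{l,z},\tpsi_x\rangle=(g_{l,z},\tpsi_x)_{L^2}$
vanishes for $j\le l$. For $j>l$, it is bounded by
$\|g_{l,z}\|_{L^\infty}\|\tpsi_x\|_{L^1}\lesssim2^{(l-j)/2}$ and
vanishes unless $|x-z|\lesssim2^{-l}$. This proves (b). Finally,
\eqref{eq:peano2} implies
\[
  \frac{2^{(m+\frac12)(l+l')}}{G_0}\,k(\eta_{l,z},\eta_{l',z'})
  =\iint\frac{G}{G_0}\dd\mu_{l,z}\dd\mu_{l',z'}\ge\frac14-\frac18,
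\]
which is (c).
\end{proof}

\begin{theorem}\label{th:lower}
Assume (K1) and (K3), and let $\epsilon>0$. Let $\bA$ be any invertible
matrix such that
\begin{equation}\label{eq:hyp}
  \Big|e\Big(\sum_{x\in\nabla_J}c_x\psi_x,v\Big)\Big|
  \le\epsilon h^{2s}\|\mathbf{c}\|_2\|v\|_*
\end{equation}
for all $\mathbf{c}$ and all $v\in V_J$. Then
$\nnz(\bA)\gtrsim\min\{N^2,\epsilon^{-2/(2m+1)}N^\omega\}$.
\end{theorem}

\begin{proof}
Let $n:=\nnz(\bA)$, and let $l$ be the smallest integer with $l\ge l_0$
and $2^l\ge C_2\,n/N$, where the constant $C_2$ is fixed below.
Invertibility implies $n\ge N$, so that $2^l\sim n/N$. If $l>J-l_0$,
then $n\gtrsim N^2$ and we are done. Otherwise, we consider the matrix
\[
  \mathbf{M}:=\big[e(\eta_{J-1,z},\eta_{l,z'})\big]_{
  z\in Z_{J-1},\,z'\in Z_l'} .
\]
By \eqref{eq:hyp} and Lemma~\ref{lem:test}(a), we have
$\|\mathbf{M}\|_2\lesssim\epsilon h^{2s}$. In
\[
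  a(\eta_{J-1,z},\eta_{l,z'})=\sum_{x,y\in X_J}A_{y,x}
  \langle\eta_{J-1,z},\tpsi_x\rangle\langle\eta_{l,z'},\tpsi_y\rangle,
\]
each nonzero coefficient of $\bA$ contributes to only $\mathcal{O}(1)$
pairs $(z,z')$, by Lemma~\ref{lem:test}(b). The number of all pairs is
of the order $N2^l\ge C_2n$. For a sufficiently large constant $C_2$,
the form $a$ thus vanishes on at least half of the pairs. On these, the
entry of $\mathbf{M}$ is $-k(\eta_{J-1,z},\eta_{l,z'})$. As $\mathbf{M}$
has rank $\mathcal{O}(2^l)$, Lemma~\ref{lem:test}(c) gives for the
Frobenius norm
\[
  2^{J+l}\,2^{-(2m+1)(J+l)}\lesssim\|\mathbf{M}\|_F^2
  \lesssim2^l\|\mathbf{M}\|_2^2\lesssim2^l\epsilon^2h^{4s}.
\]
Hence, $2^{(2m+1)l}\gtrsim\epsilon^{-2}N^{4s-2m}$, and
$n\sim N2^l\gtrsim\epsilon^{-2/(2m+1)}N^\omega$.
\end{proof}

We can now state the main result.

\begin{corollary}\label{cor:main}
Let $s<m\le2s$, let Assumption~\ref{ass:kernel} hold, and let
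$\omega=(4s+1)/(2m+1)$.
\begin{itemize}
\item[(i)] Every admissible sequence satisfies
$\nnz(\bA)\gtrsim N^\omega$.
\item[(ii)] For a sufficiently large fixed $\tau$, the matrices
$\bK^\tau$ are fully admissible, satisfy
$\frac12\bK\le\bK^\tau\le\frac32\bK$, and have $\mathcal{O}(N^\omega)$
nonzero coefficients.
\item[(iii)] Uniformly in $J$ and $0<\epsilon\le\epsilon_0$, there holds
\[
  \min\{\nnz(\bA):\bA\text{ is $\epsilon$-consistent}\}
  \sim\min\big\{N^2,\epsilon^{-2/(2m+1)}N^\omega\big\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:necessary}, an admissible sequence satisfies
\eqref{eq:hyp} with a fixed $\epsilon$. Since $\omega<2$,
Theorem~\ref{th:lower} gives (i). Theorem~\ref{th:upper} and
Lemma~\ref{lem:sufficient} give (ii). The upper bound in (iii) is
Theorem~\ref{th:upper} with $2^\tau\sim1/\epsilon$. Conversely, an
$\epsilon$-consistent matrix is invertible by
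Lemma~\ref{lem:sufficient}, and by \eqref{eq:finest} it satisfies
\eqref{eq:hyp} with a constant multiple of $\epsilon$.
\end{proof}

\begin{remark}
Linear compression remains impossible for $m\le s$ under (K1) and (K3).
Indeed, \eqref{eq:nec0} and Theorem~\ref{th:lower} were proved without
using $s<m$. Since $\cH\subset H^m(\Omega)$, the second estimate in
\eqref{eq:finest} holds with $h^m$ in place of $h^s$. An admissible
sequence thus satisfies \eqref{eq:hyp} with $\epsilon\sim h^{m-s}$,
which gives $\nnz(\bA)\gtrsim\min\{N^2,N^{1+2s/(2m+1)}\}$.
\end{remark}

\begin{remark}
Condition \eqref{eq:A1} cannot be omitted in
Corollary~\ref{cor:main}(i), because the unknowns on the fine levels can
be used as auxiliary variables. Consider a Mat\'ern kernel and apply the
compression of \cite[Theorems 6.1 and 7.1]{HR} on the grid $X_{J-c}$
with interpolets of sufficiently high order. Let $\mathbf{S}$ represent
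the resulting form in our basis of $V_{J-c}$. By fast wavelet
transforms, $\mathbf{S}$ can be applied in $\mathcal{O}(2^{J-c})$ linear
operations. Introducing one unknown per operation, we can write
$\mathbf{S}=\mathbf{U}(\mathbf{I}-\mathbf{L})^{-1}\mathbf{V}$, where
$\mathbf{L}$ is strictly lower triangular and
$\mathbf{U},\mathbf{L},\mathbf{V}$ have $\mathcal{O}(2^{J-c})$ nonzero
entries. For a large constant $c$, padding with zeros makes
\[
  \bA=\begin{bmatrix}\mathbf{0}&-t\mathbf{U}\\
  t\mathbf{V}&t^2(\mathbf{I}-\mathbf{L})\end{bmatrix}
\]
an $N\times N$ matrix with $\mathcal{O}(N)$ nonzero coefficients. Its
inverse tends to $\operatorname{diag}(\mathbf{S}^{-1},\mathbf{0})$ as
$t\to\infty$, so that \eqref{eq:A2} holds for large $t=t(J)$.
\end{remark}

\section{Compression by truncation}\label{sec:truncation}
We call $\bA$ a \emph{truncation} if $A_{x,y}\in\{0,K_{x,y}\}$ for all
$x,y$. The a-priori and a-posteriori compressions of \cite{HR} are of
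this type. The next theorem shows that such rules cannot reproduce
Corollary~\ref{cor:main}(ii), even if rescaling by bounded factors is
allowed.

\begin{theorem}\label{th:truncation}
Let $s<m\le2s$ and let Assumption~\ref{ass:kernel} hold. Consider a
sequence with $|A_{x,y}|\lesssim|K_{x,y}|$ uniformly in $x$, $y$, and
$J$. Then
\[
  \nnz(\bA)\gtrsim
  \begin{cases}
    N^{2s/m},&\text{if the sequence is admissible},\\
    N^{2s/m}\log N,&\text{if it is fully admissible}.
  \end{cases}
\]
Conversely, there is a fully admissible sequence of truncations with
$\nnz(\bA)\lesssim N^{2s/m}(\log N)^{1+1/m}$.
\end{theorem}

\begin{proof}
For the lower bounds, we may assume that $J$ is large. Let
$L:=\lfloor2sJ/m\rfloor-C_3$ with an integer $C_3$ to be fixed. Let
$l,l'$ be levels from Lemma~\ref{lem:test} with $l+l'=L$, where we
require $l=J-1$ if the sequence is merely admissible. We put
\[
  u:=\sum_{z\in Z_l}\eta_{l,z},\qquad
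  v:=\sum_{z'\in Z'_{l'}}\eta_{l',z'} .
\]
Lemma~\ref{lem:necessary} and Lemma~\ref{lem:test}(a),(c) yield
\[
  |e(u,v)|\lesssim h^{2s}2^{L/2}\le2^{-mC_3}\,2^{(\frac12-m)L},\qquad
  |k(u,v)|\gtrsim2^{(\frac12-m)L}.
\]
For a sufficiently large $C_3$, we conclude
$|a(u,v)|\gtrsim2^{(\frac12-m)L}$.

Let $n_{j,j'}$ be the number of nonzero coefficients $A_{y,x}$ with
$x\in\nabla_j$ and $y\in\nabla_{j'}$. By Lemma~\ref{lem:test}(b), such a
coefficient contributes to $a(u,v)$ only if $j>l$, $j'>l'$, and
$\Omega_x\times\Omega_y\subset U\times U'$. In this case,
\eqref{eq:peano} gives $|A_{y,x}|\lesssim2^{-(m+\frac12)(j+j')}$, and
$|\langle u,\tpsi_x\rangle\langle v,\tpsi_y\rangle|
\lesssim2^{-(j+j'-L)/2}$. Comparison with the lower bound for $|a(u,v)|$
shows
\begin{equation}\label{eq:shape}
  2^L\lesssim\sum_{j>l,\;j'>l'}n_{j,j'}\,2^{-(m+1)(j+j'-L)}.
\end{equation}

If $m<2s$, we may take $l=J-1$, because $l'=(2s/m-1)J+\mathcal{O}(1)$
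then lies between $l_0$ and $J-l_0$. This proves the first lower bound,
which for $m=2s$ follows from invertibility. For a fully admissible
sequence, we sum \eqref{eq:shape} over all $l,l'\in\{l_0,\dots,J-l_0\}$
with $l+l'=L$. There are $(2-2s/m)J+\mathcal{O}(1)$ such pairs. A given
pair $(j,j')$ occurs for fewer than $r:=j+j'-L$ of them, and
$r2^{-(m+1)r}\le1$. Thus, $J2^L\lesssim\nnz(\bA)$, which is the second
lower bound.

For the converse, we treat the near field as in
Section~\ref{sec:compression} and keep a far-field block if and only if
\[
  m(p+p')+\Big(m+\frac\theta2\Big)i\le2sJ+\log_2J+\tau .
\]
Fix $i$ and $j$, and sum over $j'$. By \eqref{eq:drop}, the error is
$\mathcal{O}(2^{-\tau}J^{-1}h^{2s}2^{-\theta i/2})$. The number of
retained coefficients is bounded by a multiple of
\[
  \sum_{j'}2^{i+p+p'}\lesssim(2^\tau J)^{1/m}N^{2s/m}\,
  2^{-\theta i/(2m)},
\]
where the sum runs over the retained levels. We sum both bounds over $i$
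and $j$ and apply Lemma~\ref{lem:sufficient} with a sufficiently large
fixed $\tau$.
\end{proof}

Table~\ref{tab:orders} compares the two orders for some Mat\'ern
kernels.

\begin{table}[htb]
\centering
\begin{tabular}{cccc}
\toprule
$m$&$\nu$&optimal order&lower bound for truncation\\
\midrule
$2$&$1/2$&$N$&$N\log N$\\
$2$&$1$&$N^{7/5}$&$N^{3/2}\log N$\\
$4$&$3/2$&$N$&$N\log N$\\
$4$&$2$&$N^{11/9}$&$N^{5/4}\log N$\\
$4$&$5/2$&$N^{13/9}$&$N^{3/2}\log N$\\
$6$&$5/2$&$N$&$N\log N$\\
$6$&$3$&$N^{15/13}$&$N^{7/6}\log N$\\
\bottomrule
\end{tabular}
\caption{Number of nonzero coefficients of fully admissible matrices for
the Mat\'ern kernel with smoothness $\nu$ and interpolets with $m$
vanishing moments.}
\label{tab:orders}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For kernels satisfying Assumption~\ref{ass:kernel} and for $s<m\le2s$,
we have shown that the sparsest admissible matrices in interpolet
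coordinates have of the order of $N^{(4s+1)/(2m+1)}$ nonzero
coefficients. The doubled convergence rate and spectral equivalence come
at no extra cost in this order. For Mat\'ern kernels, the linear
compression of \cite{HR} therefore extends to $m=2s$, while admissible
matrices with $\mathcal{O}(N)$ coefficients do not exist for $m<2s$.

The optimal matrices are not obtained by selecting the largest
coefficients. Some coefficients have to be enlarged by unbounded factors
so that they stand in for the discarded ones. For fully admissible
truncations, we have determined the exponent $2s/m$, but our bounds
leave a gap of $(\log N)^{1/m}$. All results are asymptotic, and we have
not investigated from which $N$ on subsampling pays off in practice.

\end{document}
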